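# Limits of Multivariate Derivative Estimation using Random Forest Based Weighted Difference Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal effects are often obtained from a random forest by moving one regressor, holding the others fixed, and smoothing the difference quotients of the predictions. We determine the best rate of this procedure for deep forests. We consider $d\ge2$ uniform regressors, a regression function with $p$ bounded derivatives, and honest forests with axis-parallel splits and about $n^\beta$ small leaves per tree, where $\beta>d/(2p+d)$. The quotients may carry any nonrandom local weights of bounded total size. For at least one regressor, the worst-case mean integrated squared error of the $q$th partial derivative is at least of order $N^{-2(p-q)/(2p+1)}$, where $N=n^{1-\beta(d-1)/d}$. This rate is attained. For first derivatives, $p=2$ and fully grown trees, it equals $n^{-2/(5d)}$, while the minimax rate is $n^{-2/(d+4)}$. The loss comes from holding the other regressors fixed: we construct a fully grown tree from which quotients that move two regressors at once attain the minimax rate.

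**Keywords:** derivative estimation, lower bounds, marginal effects, random forests

## 1 Introduction

Many economic quantities, such as the marginal product of labor, measure the response of an outcome to one variable while the others stay constant. A random forest (Breiman, 2001) is a step function, so such effects cannot be found by differentiating it. The usual remedy is to move one regressor and difference the predictions. Examples include the derivative plots of Goldstein et al. (2015), the univariate forward marginal effects of Scholbeck et al. (2022), and the effects at the mean and median in Di Francesco (2023).

Dang (2021) refines this idea. He applies the weighted difference quotients of Liu and De Brabanter (2020) to a local linear forest (Friedberg et al., 2018) with subsample size $n^\beta$, and then smooths the result. For one regressor and $k$ lags, his Theorem 1 states a bias of order $k/n$ and a variance of order $n^{1+\beta}/k^3$. These bounds would beat the minimax rate of Stone (1980), so they cannot hold uniformly. Their proof omits the covariances between predictions, and we do not use them. For several regressors, Dang holds all but one fixed and gives no rate. We ask how accurate this multivariate procedure can be made by choosing the forest, the weights and the smoothing as well as possible.

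The closest results are upper bounds. Baptista et al. (2024) analyze a single central quotient of a Mondrian forest. With $\ell$ leaves per tree and two bounded derivatives, their squared error bound is at best $(\ell/n)^{1/2}$. Wycoff (2024) bounds the error of quotients between sibling nodes of a tree. Lin and Jeon (2006), Wager and Athey (2018) and Chetverikov et al. (2026) give lower bounds on the variability of a forest prediction at one point. These do not answer our question, because averaging many quotients can remove noise that is present at every point. We know of no lower bound for weighted and smoothed quotients beyond that of Stone (1982), which applies to all estimators.

In this paper, we show that the best rate for deep honest forests is the rate of a *univariate* regression with only $N=n\ell^{-(d-1)/d}$ observations. Our upper and lower bounds agree up to constants. We also show that the $d$ partial derivatives compete with one another. For example, take fully grown trees and two bounded derivatives, and suppose all $d$ first derivatives are estimated at polynomial rates. Then the *product* of the $d$ risks is at least of order $n^{-2/5}$, the risk of a single univariate problem. Finally, we construct deep forests that obey these bounds and yet yield the minimax rate when they are differenced along oblique lines.

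The lower bound allows any number of trees and any honest axis-parallel splitting rule with small leaves. It assumes uniform regressors and nonrandom local difference weights of bounded total size. The error is averaged over the values at which the other regressors are held. Local polynomial corrections are covered if they preserve honesty and have bounded leverage (Remark 1).

Section 2 sets up the problem and gives the lower bounds, section 3 shows that they are attained, section 4 treats oblique quotients, and section 5 concludes.

## 2 Partial Derivative Estimation

Fix integers $d\ge2$ and $p>q\ge1$. We observe

$$Y_i=r(U_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$

where the $U_i$ are uniform on $[0,1]^d$, the $e_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. Write $\mathbb U=(U_1,\dots,U_n)$. Let $\mathcal H$ be the class of $C^p$ functions whose partial derivatives of orders $0,\dots,p$ are bounded by one. The targets are $\partial_j^qr$ for $j=1,\dots,d$. Dang (2021) considers $(q,p)=(1,2)$ and $(2,3)$.

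Throughout, $\Lambda\ge1$ is fixed and $\ell=n^\beta$. Constants $c,C>0$ may change from line to line. They do not depend on $n$, the number of trees, or the splitting rule.

### 2.1 Random Forests

A forest has $B$ trees. Tree $b$ uses a set $I_b$ of $s$ distinct indices, chosen independently of the data, and a partition of $[0,1]^d$ made by recursive axis-parallel splits. The splits may depend on the data and on external randomization. Let $L_b(u)$ be the leaf containing $u$, and let $|L|$ denote volume. With $0/0=0$, define

$$\alpha_i(u)=\frac1B\sum_{b=1}^B\frac{\mathbf 1\{i\in I_b,\ U_i\in L_b(u)\}}{\#\{k\in I_b:U_k\in L_b(u)\}},\qquad W_i=\alpha_i\gamma_i,\qquad \widehat r(u)=\sum_{i=1}^nW_i(u)Y_i.\tag{2}$$

An *ordinary* forest has $\gamma_i\equiv1$. A local polynomial forest, with or without a ridge penalty, has data dependent multipliers $\gamma_i(u)$. The next two assumptions are required under every $r\in\mathcal H$.

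**Assumption 1 (small leaves).** *Each tree has at most $\Lambda\ell$ leaves in expectation. In addition, either (a) no leaf contains more than $\Lambda s/\ell$ points of $I_b$, or (b) $\mathbb E\sum_L|L|^2\le\Lambda/\ell$.*

Case (a) includes trees grown to a bounded leaf size on subsamples of order $n^\beta$. Fully grown trees on the whole sample have $\beta=1$. Case (b) includes Mondrian trees with lifetime $\ell^{1/d}$ (Mourtada et al., 2020).

**Assumption 2 (honesty and leverage).** *For each $i$, the weight $W_i$ is a function of $\mathbb U$, the external randomization and $(Y_k)_{k\ne i}$. Moreover, $\mathbb E\int\sum_i\alpha_i(u)\gamma_i(u)^2\,du\le\Lambda^2$.*

**Remark 1.** An ordinary forest satisfies Assumption 2 whenever tree $b$ does not use the responses in $I_b$ for splitting. This is the honesty of Wager and Athey (2018). For a local polynomial forest, the first part holds if no averaged response is used for splitting in any tree, and the second part is a separate restriction. If the trees exchange their splitting and estimation samples, as in Friedberg et al. (2018), then $\gamma_i$ can depend on $Y_i$. That case is not covered.

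### 2.2 Weighted Difference Quotients

Let $\boldsymbol\epsilon_j$ be the $j$th unit vector. For a finite signed measure $\mu_j$, set

$$S_jf(u)=\int f(u+y\boldsymbol\epsilon_j)\,\mu_j(dy),\qquad \widehat D_j=S_j\widehat r.\tag{3}$$

**Assumption 3 (difference weights).** *Each $\mu_j$ is nonrandom. There is a signed measure $\rho_j$ of total variation at most $\Lambda$ such that $\int f\,d\mu_j=\int f^{(q)}d\rho_j$ for all smooth $f$. Both measures are supported in $[-b_n,b_n]$, where $b_n\to0$.*

A difference quotient of order $q$ is an average of values of $f^{(q)}$. Hence Assumption 3 admits every local combination of such quotients whose absolute weights sum to at most $\Lambda$, with any number of nodes and any step sizes. After enlarging $\Lambda$, it also admits further smoothing by a kernel with bounded $L^1$ norm and shrinking support.

With $Q=[1/4,3/4]^d$, the risk for the $j$th derivative is

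$$R_j=\sup_{r\in\mathcal H}\ \mathbb E\int_Q\big(\widehat D_j-\partial_j^qr\big)^2du.\tag{4}$$

The results are stated in terms of

$$N=n\,\ell^{-(d-1)/d},\qquad \kappa=\frac{2(p-q)}{2p+1}.\tag{5}$$

### 2.3 A Lower Bound for the Derivative Estimator

If the leaves are cubes, a coordinate line meets $\ell^{1/d}$ of them, and these hold about $N$ of the $n$ observations. Leaves that are thin in direction $j$ give more observations to lines in that direction. We must show that no mixture of shapes, no adaptation to the responses and no admissible choice of negative weights helps all $d$ directions at once.

For $z\in[-1,1]^d$, let $P(z)=\ell\prod_l|z_l|$. Lin and Jeon (2006) observed that a forest can only use points that span a nearly empty box with the point of prediction. We need a two-sided version of this fact with no logarithmic loss.

**Lemma 1.** *Under Assumption 1, for all $t\ge1$,*

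$$\mathbb E\int\sum_i\alpha_i(u)\,\mathbf 1\{P(U_i-u)\notin[1/t,t]\}\,du\le Ct^{-1/2}.$$

Proof: see Appendix A.

The next lemma divides the region $P\asymp1$ among $d$ thin tubes, one parallel to each axis.

**Lemma 2.** *Let $\Delta\ge1$, and let $a_1,\dots,a_d>0$ have product $1/\ell$. There are functions $\chi_j(z)\in[0,1]$, with $\chi_j$ not depending on $z_j$, such that*

$$\Big|1-\sum_j\chi_j(z)\Big|\le\frac{d(d+1)}{\Delta}\,|\log P(z)|,\qquad \int\chi_j^2\,dz_{-j}\le\frac{C_\Delta}{\ell a_j},$$

*where $C_\Delta$ depends only on $d$ and $\Delta$.*

Proof: see Appendix B.

Correlating the forest with the errors inside each tube limits the frequencies $M_1,\dots,M_d$ that the $d$ estimators can resolve together.

**Proposition 1.** *Under Assumptions 1–3, there are $c_0,C_0>0$, depending only on $d,p,q,\sigma,\Lambda$, with the following property. Fix $\delta\in(0,1)$. For all large $n$, if positive numbers $M_1,\dots,M_d$ satisfy*

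$$M_j^{2p}\ge n^{1-\beta+\delta}\quad\text{and}\quad R_j\le c_0^2(2M_j)^{-2(p-q)},\qquad j=1,\dots,d,\tag{6}$$

*then $\prod_jM_j^{2p+1}\le C_0N^d$.*

Proof: see Appendix C.

**Theorem 1.** *Let $d/(2p+d)<\beta\le1$. Under Assumptions 1–3, for all large $n$,*

$$\max_jR_j\ge cN^{-\kappa}.\tag{7}$$

*If, in addition, $R_j\le n^{-\delta}(\ell/n)^{(p-q)/p}$ for all $j$ and some fixed $\delta>0$, then*

$$R_1R_2\cdots R_d\ge cN^{-d\kappa}.\tag{8}$$

Proof: see Appendix D.

The minimax rate over all estimators is $n^{-2(p-q)/(2p+d)}$ (Stone, 1982). It equals $N^{-\kappa}$ at $\beta=d/(2p+d)$, so Eq. (7) is polynomially larger for every $\beta$ in the theorem.

The quantity $(\ell/n)^{(p-q)/p}$ balances the squared bias $h^{2(p-q)}$ against the variance bound $h^{-2q}\ell/n$ of one unsmoothed quotient with step $h$. The extra condition thus asks that each estimator improve polynomially on that benchmark. For $\beta=1$, it only asks for polynomial rates, and Eq. (8) becomes $\prod_jR_j\ge cn^{-\kappa}$.

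### 2.4 Extension to Order Statistics

Dang (2021) places the nodes at the order statistics $U_{(1),j}<\dots<U_{(n),j}$ of the $j$th regressor. With the weights used in his simulations, the estimator at rank $i$ is

$$\sum_{v=1}^k\frac{\Gamma_{i,v}^2}{\sum_{v'=1}^k\Gamma_{i,v'}^2}\cdot\frac{\widehat r(U_{(i+v),j},u_{-j})-\widehat r(U_{(i-v),j},u_{-j})}{\Gamma_{i,v}},\qquad \Gamma_{i,v}=U_{(i+v),j}-U_{(i-v),j}.\tag{9}$$

These nodes are random and are not independent of the forest, but the lower bound is the same.

We allow Eq. (9) to be smoothed by a local polynomial regression of fixed degree on the $j$th regressor. The kernel is a Lipschitz density supported in $[-1,1]$, and the bandwidth is nonrandom with $k/n\le h\to0$. Let $\nu$ be the product of the $d$ empirical marginal distributions. Define $R_j^*$ as in Eq. (4), integrating with respect to $\nu$ over the points whose $d$ ranks lie in $[n/4,3n/4]$. The other regressors are therefore held at sample quantiles, and the error is averaged over those quantiles.

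**Theorem 2.** *Let $q=1$, $p=2$ and $3d/(3d+2)<\beta<1$. Let Assumptions 1 and 2 hold, the latter with $\nu$ in place of $du$. Let $k$ be nonrandom with $k/n\to0$ and $k^3\ge n^{1+\beta}$. Both $k$ and $h$ may vary with $j$. Then, with or without smoothing, $\max_jR_j^*\ge cN^{-2/5}$ for all large $n$.*

Proof: see Appendix E.

The conditions on $k$ hold under Dang's Corollary 1 and for his recommended order $n^{(3+\beta)/5}$. The subsampling condition of Friedberg et al. (2018), which he adopts, implies $\beta>4d/(4d+1)$. In that range the bound is at least $cn^{-2/(4d+1)}$. With three regressors, as in his application, this is $n^{-2/13}$, against a minimax rate of $n^{-2/7}$.

## 3 Attaining the Lower Bound

Neither part of Theorem 1 can be improved beyond its constant.

**Theorem 3.** *For a sufficiently large constant $\Lambda$, the following rates are attained under Assumptions 1–3.*

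*(i) For every $d/(2p+d)<\beta\le1$, some forest and some difference weights give $\max_jR_j\le CN^{-\kappa}$. If $\beta\ge d/(d+1)$, the forest can be ordinary, with one point per leaf and $s\asymp n^\beta$.*

*(ii) Let $\beta_1,\dots,\beta_d>0$ have sum $\beta\le1$ and satisfy $2\min_j\beta_j\ge1-\beta+\max_j\beta_j$. Then some ordinary forest with one point per leaf and some difference weights give*

$$R_j\le Cn^{-\kappa(1-\beta+\beta_j)}\quad\text{for all }j,\qquad\text{and hence}\qquad \prod_jR_j\le CN^{-d\kappa}.$$

Proof: see Appendix F.

Weighting and smoothing are therefore of real value. For $\beta=1$ they give consistent derivatives from a single tree that interpolates the noisy responses.

## 4 Oblique Difference Quotients

A deep forest can contain much more information about the derivatives than Eq. (3) extracts. For a vector $v$ and a step $h$, define the averaged quotient

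$$\widehat D^{\,v}(u)=h^{-q-1}\int_0^h\sum_{k=0}^q(-1)^{q-k}\binom qk\,\widehat r\big(u+(t+kh)v\big)\,dt.\tag{10}$$

Following the classical polarization identity, set

$$\widetilde D_d=\widehat D^{\,\boldsymbol\epsilon_d},\qquad \widetilde D_j=\frac1{q!}\sum_{k=0}^q(-1)^{q-k}\binom qk\,\widehat D^{\,\boldsymbol\epsilon_d+k\boldsymbol\epsilon_j}\quad(j<d).\tag{11}$$

For $q=1$, this moves regressors $j$ and $d$ together and then subtracts the effect of regressor $d$. Like Eq. (3), it then evaluates the forest on only $d$ lines through $u$.

**Theorem 4.** *Let $p=q+1$ and $d/(d+1)\le\beta\le1$. There is an ordinary forest with $s=\lfloor n^\beta\rfloor$ and at most one point per leaf that satisfies Assumptions 1 and 2 and, for $h=1/\lceil n^{1/(2p+d)}\rceil$ and all large $n$,*

$$\max_j\ \sup_{r\in\mathcal H}\ \sup_{u\in Q}\ \mathbb E\big(\widetilde D_j(u)-\partial_j^qr(u)\big)^2\le Cn^{-2/(2p+d)}.$$

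Proof: see Appendix G.

This is the minimax rate, although Theorem 1 applies to the very same forest. Table 1 compares the two rates for fully grown trees.

| | Best coordinate quotients | Oblique quotients |
|---|---|---|
| First derivatives, $p=2$ | $n^{-2/(5d)}$ | $n^{-2/(d+4)}$ |
| Second derivatives, $p=3$ | $n^{-2/(7d)}$ | $n^{-2/(d+6)}$ |

Table 1: *Order of the largest of the $d$ risks when $\beta=1$. The left column is optimal under Assumptions 1–3. The right column is attained by the tree in Theorem 4.*

## 5 Conclusion

Under Assumptions 1–3 and for $\beta>d/(2p+d)$, the best coordinate quotients of a forest converge at the univariate rate for a sample of size $n^{1-\beta(d-1)/d}$. Within this class, no splitting rule, number of trees, weighting or smoothing does better. One way around the bound is to move more than one regressor at a time, as Theorem 4 shows for a suitably built forest.

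We have not treated tuning parameters selected from the responses, splits that are not honest, or local linear corrections that destroy honesty. Our bounds also concern averages over the values held fixed, so they do not rule out a forest tailored to one such value.

## A Proof of Lemma 1

It suffices to treat one tree. Here and below we use the Chernoff bound: a binomial variable with mean $x$ is at most $x/2$ with probability at most $e^{-x/8}$.

*Small values of $P$.* If $y$ lies in an interval $I$, then $\int_I|x-y|^{-1/2}dx\le(8|I|)^{1/2}$. Therefore

$$\int\sum_i\alpha_i(u)P(U_i-u)^{-1/2}du\le8^{d/2}\ell^{-1/2}\sum_L|L|^{1/2}\le8^{d/2}\big(\#\{\text{leaves}\}/\ell\big)^{1/2}.$$

The right side has bounded expectation. By Markov's inequality, the event $P<1/t$ contributes at most $Ct^{-1/2}$.

*Large values of $P$.* If $u$ and $U_i$ share a leaf $L$, then $P(U_i-u)\le\ell|L|$. Call $L$ large if $|L|>t/\ell$, and let $V$ be the total volume of the large leaves. It is enough to show $\mathbb EV\le C/t$. In case (b), this follows from $V\le(\ell/t)\sum_L|L|^2$.

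In case (a), we may assume $2\Lambda4^d\le t<\ell$. Some leaf contains a point, so $s\ge\ell/\Lambda$. Choose the integer $m$ with $2^{-m}\le4^{-d}t/\ell<2^{1-m}$. In each large leaf $L$, select an open dyadic box of volume at least $4^{-d}|L|$, and hence at least $2^{-m}$. Let $D$ be the union of these boxes. Then $|D|\ge4^{-d}V$. There are at most $V\ell/t$ large leaves, so the number of subsample points in $D$ is at most

$$\Lambda sV/t\le s|D|/2.$$

We count the possible sets $D$ by recursive halving, a device familiar from dyadic tilings (Lagarias et al., 2002). Start from the unit cube and halve cells to depth $m$ as follows.

- If a cell contains no selected box, or equals one, halve it arbitrarily from then on.
- If it contains exactly one selected box, which is smaller than the cell, halve it along a coordinate in which the box is shorter.
- If it contains several, take the split at the last common ancestor of their leaves. Each box lies on one side of this split, and both sides occur. So no box spans the cell in that coordinate. Halve the cell along that coordinate.

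In the last two cases no box is cut, because a proper dyadic subinterval lies in one half. Thus, up to a null set, $D$ is a union of terminal cells of a halving scheme of depth $m$. There are at most $d^{2^m}2^{2^m}$ such unions. The Chernoff bound and a union bound give

$$\Pr(|D|\ge y)\le(2d)^{2^m}e^{-sy/8}.$$

Integrating, $\mathbb E|D|\le8(1+2^m\log 2d)/s\le C/t$. ∎

## B Proof of Lemma 2

For $y\in\mathbb R^d$, let $\omega_j(y)=\big(1-(\max_ly_l-y_j)/\Delta\big)_+$ and $\pi_j=\omega_j/\sum_l\omega_l$. The denominator is at least one. Changing one coordinate of $y$ by $x$ changes each $\omega_l$ by at most $|x|/\Delta$, and hence each $\pi_j$ by at most $(d+1)|x|/\Delta$.

Put $y_l=\log(|z_l|/a_l)$, so that $\sum_ly_l=\log P(z)$. Let $y^{(j)}$ be $y$ with its $j$th coordinate replaced by $-\sum_{l\ne j}y_l$. Define $\chi_j(z)=\pi_j(y^{(j)})$, and set $\chi_j=0$ if $z_l=0$ for some $l\neq j$. This function does not depend on $z_j$. The vectors $y$ and $y^{(j)}$ differ by $\log P(z)$ in one coordinate, and $\sum_j\pi_j(y)=1$. This gives the first inequality.

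If $\chi_j(z)>0$, then $x=(z_l/a_l)_{l\ne j}$ satisfies $\|x\|_\infty\prod_l|x_l|<e^\Delta$. We show that this set has finite volume. Let $\vartheta=1-1/(2d)$. For $k\ge0$, Markov's inequality bounds the volume of its part with $2^k<\|x\|_\infty\le2^{k+1}$ by

$$(e^\Delta2^{-k})^{\vartheta}\Big(\int_{|t|\le2^{k+1}}|t|^{-\vartheta}dt\Big)^{d-1}\le Ce^\Delta2^{-k/2}.$$

This is summable, and the part with $\|x\|_\infty\le1$ has volume at most $2^{d-1}$. The Jacobian is $\prod_{l\ne j}a_l=1/(\ell a_j)$, which gives the second inequality. ∎

## C Proof of Proposition 1

Fix a nonzero smooth function $w$ with values in $[0,1]$ and support in $[3/8,5/8]$. Set

$$c_0=\tfrac14\Big(\tfrac12\int w\Big)^d,\qquad \phi_\xi(t)=w(t)e^{-\mathrm i\xi t},\qquad \widehat\mu_j(\xi)=\int e^{\mathrm i\xi y}\mu_j(dy),\qquad S_j^*\phi(t)=\int\phi(t-y)\,\mu_j(dy).$$

Let $M_*=\min_jM_j$, which tends to infinity by Eq. (6). Take $n$ so large that $b_n\le1/8$.

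*Step 0: preliminary bounds.* For $\xi\ge M_*$,

$$|\widehat\mu_j(\xi)|\le\Lambda\xi^q,\qquad \|S_j^*\phi_\xi-\widehat\mu_j(\xi)\phi_\xi\|_\infty\le\eta_n\xi^q,\tag{12}$$

where $\eta_n=C(b_n+1/M_*)\to0$. The first bound is immediate from Assumption 3. For the second, apply Assumption 3 to $y\mapsto e^{-\mathrm i\xi(t-y)}\{w(t-y)-w(t)\}$. Its $q$th derivative is at most $C(b_n\xi^q+\xi^{q-1})$ on $[-b_n,b_n]$.

Next, for $f\in L^2[0,1]$,

$$\int_{M_j}^{2M_j}\Big|\int\phi_\xi\,S_jf\,dt\Big|^2d\xi\le CM_j^{2q}\|f\|_2^2.\tag{13}$$

Indeed, the inner integral equals

$$(-1)^q\sum_{k=0}^q\binom qk(-\mathrm i\xi)^{q-k}\iint e^{-\mathrm i\xi t}w^{(k)}(t)f(t+y)\,dt\,\rho_j(dy),$$

so Eq. (13) follows from Minkowski's inequality and Plancherel's theorem.

Finally, let $H=\sum_iW_ie_i$. Assumption 2 gives

$$\mathbb E\int\Big(\sum_i|W_i|\Big)^2du\le\Lambda^2,\qquad \mathbb E[H\mid\mathbb U]=0,\qquad \mathbb E[He_k\mid\mathbb U]=\sigma^2\,\mathbb E[W_k\mid\mathbb U].\tag{14}$$

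The inequality follows from Cauchy–Schwarz and $\sum_i\alpha_i\le1$. The identities hold because $e_i$ is independent of $(\mathbb U,W_i,(e_k)_{k\ne i})$.

*Step 1: the forest and the quotients must both transmit the signal.* For $\lambda\in[M_*,\infty)^d$, let

$$g_\lambda(u)=\prod_l\cos(\lambda_lu_l),\qquad r_\lambda=\|\lambda\|_\infty^{-p}g_\lambda\in\mathcal H,\qquad \Phi_\lambda(u)=\prod_l\phi_{\lambda_l}(u_l).$$

Under $r=r_\lambda$, we have $\widehat r=\|\lambda\|_\infty^{-p}G+H$ with $G=\sum_iW_i\,g_\lambda(U_i)$. Put $\theta_\lambda=\mathbb E\int\Phi_\lambda G$, so that $|\theta_\lambda|\le\Lambda$.

Suppose that $\lambda_j=\|\lambda\|_\infty\le2M_j$. The Riemann–Lebesgue lemma and Eqs. (12) and (14) give

$$\int\Phi_\lambda\,\partial_j^qr_\lambda=\lambda_j^{q-p}\{4c_0\mathrm i^q+o(1)\},\qquad \mathbb E\int\Phi_\lambda\widehat D_j=\lambda_j^{-p}\{\widehat\mu_j(\lambda_j)\theta_\lambda+O(\eta_n\lambda_j^q)\}.$$

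The two left sides differ by at most $R_j^{1/2}\le c_0\lambda_j^{q-p}$. Hence $|\widehat\mu_j(\lambda_j)\theta_\lambda|\ge2c_0\lambda_j^q$ for large $n$, uniformly in such $\lambda$.

Let $c_1=2c_0/\Lambda$. First take $\lambda=(\xi,\dots,\xi)$. Then take $\lambda=(M_1,\dots,M_d)$, with $j$ the index of its largest coordinate. We obtain

$$|\widehat\mu_j(\xi)|\ge c_1\xi^q\ \text{ for all } j\text{ and }\xi\in[M_j,2M_j],\qquad |\theta_{(M_1,\dots,M_d)}|\ge c_1.\tag{15}$$

From now on, $\lambda=(M_1,\dots,M_d)$ and all expectations are under $r_\lambda$. For bounded $F$, define

$$\Theta(F)=\mathbb E\int\Phi_\lambda(u)\sum_iW_i(u)\,g_\lambda(U_i)\,F(U_i-u)\,du.$$

Thus $|\Theta(1)|\ge c_1$.

*Step 2: a thin tube cannot carry the signal.* Fix $j$. Let $f(\tau,z)\ge0$ be bounded, not depend on $z_j$, vanish for $\tau\notin[0,M_j]$, and satisfy $\int f\,d\tau\le1$. Put

$$F(z)=\int e^{\mathrm i\tau z_j}f(\tau,z)\,d\tau,\qquad \|f\|^2=\iint f^2\,dz_{-j}\,d\tau,$$

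with $z_{-j}$ ranging over $[-1,1]^{d-1}$. We claim that

$$|\Theta(F)|\le C\eta_n+C\sqrt n\,M_j^{-p}\|f\|.\tag{16}$$

For $\tau\in[0,M_j]$, let $\psi_\tau=S_j^*\phi_{M_j+\tau}/\widehat\mu_j(M_j+\tau)$. By Eqs. (12) and (15), $\|\psi_\tau-\phi_{M_j+\tau}\|_\infty\le\eta_n/c_1$. Define the following functions of $u_{-j}\in[3/8,5/8]^{d-1}$:

$$V_\tau=\int\psi_\tau(u_j)H(u)\,du_j,\qquad Z_\tau=\sum_kf(\tau,U_k-u)\,g_\lambda(U_k)\,e^{\mathrm i\tau U_{k,j}}\,e_k.$$

Consider

$$J=\mathbb E\iint\prod_{l\ne j}\phi_{M_l}(u_l)\,V_\tau Z_\tau\,du_{-j}\,d\tau.$$

The last identity in Eq. (14) gives

$$J=\sigma^2\,\mathbb E\iint\psi_\tau(u_j)\prod_{l\ne j}\phi_{M_l}(u_l)\sum_kW_k(u)\,g_\lambda(U_k)\,f(\tau,U_k-u)\,e^{\mathrm i\tau U_{k,j}}\,du\,d\tau.$$

Replace $\psi_\tau(u_j)$ by $\phi_{M_j}(u_j)e^{-\mathrm i\tau u_j}$. Since $\int f\,d\tau\le1$, this yields $J=\sigma^2\Theta(F)+O(\eta_n)$.

To bound $J$, write

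$$V_\tau=\frac1{\widehat\mu_j(M_j+\tau)}\int\phi_{M_j+\tau}(u_j)\big\{\widehat D_j-\|\lambda\|_\infty^{-p}S_jG\big\}\,du_j.$$

By Eq. (6) and $|\partial_j^qr_\lambda|\le M_j^{q-p}$, we have $\mathbb E\int_Q\widehat D_j^2\le CM_j^{2(q-p)}$. Apply Plancherel's theorem to the first term in braces, Eqs. (13) and (14) to the second, and Eq. (15) to the denominator. This gives

$$\mathbb E\iint|V_\tau|^2\,du_{-j}\,d\tau\le CM_j^{-2p}.$$

Independence of the errors gives $\mathbb E\iint|Z_\tau|^2\le\sigma^2n\|f\|^2$. Cauchy–Schwarz now proves Eq. (16).

*Step 3: the $d$ tubes together carry most of the signal.* Define $A$ by $\prod_jM_j^{2p+1}=(AN)^d$. Set $a_j=An/(\ell M_j^{2p+1})$, so that $\prod_ja_j=1/\ell$. Take $\chi_j$ from Lemma 2, and put

$$h_j(z)=\frac1{M_j}+\Delta\min\Big\{1,\frac1{\ell\prod_{l\ne j}|z_l|}\Big\},\qquad f_j(\tau,z)=\chi_j(z)\,h_j(z)\,\mathbf 1\{0\le\tau\le1/h_j(z)\}.$$

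Each $f_j$ meets the conditions of Step 2. Let $F_j$ be the corresponding function.

Since $\min(1,x)\le x^{1-\delta/2}$, the minimum in $h_j$ has integral $O(\ell^{-1+\delta/2})$ over $z_{-j}$. Also, $\|f_j\|^2=\int\chi_j^2h_j\,dz_{-j}$. Lemma 2 and Eq. (6) therefore give

$$nM_j^{-2p}\|f_j\|^2\le C_\Delta/A+O(\Delta n^{-\delta/2}).\tag{17}$$

Next, $|F_j|\le1$ and

$$|F_j-\chi_j|\le|z_j|/h_j\le\max\{1,P(z)\}/\Delta.$$

By Lemma 2, $|1-\sum_jF_j|\le d(d+2)t/\Delta$ when $P\in[1/t,t]$. Elsewhere it is at most $d+1$. Assumption 2, Cauchy–Schwarz and Lemma 1 give

$$\Big|\Theta\Big(1-\sum_jF_j\Big)\Big|\le Ct/\Delta+Ct^{-1/4}.$$

Choose $t$ and then $\Delta$ so that this is at most $c_1/2$. These choices do not depend on $n$, $A$ or $\delta$. Since $|\Theta(1)|\ge c_1$, Eqs. (16) and (17) imply

$$c_1/2\le\sum_j|\Theta(F_j)|\le C(C_\Delta/A)^{1/2}+o(1).$$

Hence $A$ is bounded by a constant for all large $n$. ∎

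## D Proof of Theorem 1

For Eq. (7), take $M_j=(2C_0^{1/d}N)^{1/(2p+1)}$ for all $j$. The condition $\beta>d/(2p+d)$ is equivalent to

$$\frac{2p}{2p+1}\Big(1-\beta+\frac\beta d\Big)>1-\beta,$$

so the first inequality in Eq. (6) holds for some $\delta>0$. The conclusion of Proposition 1 fails for these $M_j$. Hence some $j$ has $R_j>c_0^2(2M_j)^{-2(p-q)}=cN^{-\kappa}$.

For Eq. (8), we may assume $\delta<1$. Choose $M_j$ to give equality in the second part of Eq. (6), or arbitrarily large if $R_j=0$. The extra hypothesis gives $M_j^{2p}\ge cn^{1-\beta+\delta p/(p-q)}$, so the first part holds for large $n$. Proposition 1 then excludes $R_j=0$ and yields

$$\prod_jR_j=c\Big(\prod_jM_j^{2p+1}\Big)^{-\kappa}\ge cN^{-d\kappa}.\qquad∎$$

## E Proof of Theorem 2

Put $U_{(0),j}=0$. By Bernstein's inequality and a union bound, there is an event $\mathcal E$, determined by $\mathbb U$ and with probability tending to one, on which

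$$\Big|U_{(i'),j}-U_{(i),j}-\frac{i'-i}n\Big|\le\frac Cn\Big\{\sqrt{(i'-i)\log n}+\log n\Big\}\tag{18}$$

for all $j$ and $0\le i<i'\le n$. We work on $\mathcal E$. The map $T(u)=(U_{(\lceil nu_j\rceil),j})_{j\le d}$ carries Lebesgue measure to $\nu$. By Eq. (18), $\|T(u)-u\|_\infty\le C\sqrt{\log n/n}$. Also, each marginal satisfies $\nu_j(I)\le2|I|$ for all intervals with $|I|\ge x_n:=C'\log n/n$.

*The quotients.* Write Eq. (9) as $\sum_{0<|v|\le k}c_{i,v}\,\widehat r(U_{(i+v),j},u_{-j})$, where $c_{i,v}=\Gamma_{i,v}/\sum_{v'=1}^k\Gamma_{i,v'}^2$. Let $c_v$ be the same coefficient with $2v/n$ in place of $\Gamma_{i,v}$. The measure $\mu_j$ with mass $c_v$ at $v/n$ is a convex combination of difference quotients, so it satisfies Assumption 3.

Let $\varepsilon=\sqrt{\log n/k}$. By Eq. (18), $|\Gamma_{i,v}-2v/n|\le C\varepsilon k/n$. The denominator is of order $k^3/n^2$, so $|c_{i,v}-c_v|\le C\varepsilon n/k^2$. Therefore

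$$\sum_v\max_i|c_{i,v}-c_v|\le C\varepsilon n/k\le C\sqrt{n^{1-\beta}\log n}=o(N^{1/5}),\tag{19}$$

where $i$ ranges over interior ranks. The last step uses $\beta>3d/(3d+2)$.

*The smoothing.* Since $nh\ge k$, Eq. (18) gives $(U_{(i+v),j}-U_{(i),j})/h=v/(nh)+O(\varepsilon)$ for $|v|\le2nh$. The kernel vanishes at all other ranks. The normalized local Gram matrix is thus within $O(\varepsilon)$ of its equispaced counterpart, which has a positive definite limit. Each smoothing weight is then within $C\varepsilon/(nh)$ of its equispaced value, and the equispaced weights have a bounded absolute sum. As $\sum_v|c_v|\le Cn/k$, the composite coefficients again satisfy Eq. (19). Their equispaced version satisfies Assumption 3 after enlarging $\Lambda$.

In either case, the estimator at $T(u)$ equals $\widetilde S_j(\widehat r\circ T)(u)$ for $u\in[3/8,5/8]^d$, where

$$\widetilde S_jf(u)=\sum_vc_{\lceil nu_j\rceil,v}\,f(u+v\boldsymbol\epsilon_j/n).$$

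Let $M_1=\dots=M_d=M=(AN)^{1/5}$ for a constant $A$. By Eq. (19), $\widetilde S_j-S_j$ is a sum of shifts with variable coefficients whose suprema add up to $o(M)$. Consequently, Eqs. (12) and (13) hold for $\widetilde S_j$, with the same nonrandom $\widehat\mu_j$ and some $\eta_n\to0$.

*The leaves.* On $\mathcal E$, Lemma 1 holds for $\nu$ with the bound $Ct^{-1/2}+o(1)$. First, every side of a large leaf exceeds $1/\ell\ge x_n$, so $\nu(L)\le2^d|L|$. Second, discard the pairs $(u,i)$ with $|u_l-U_{i,l}|\le x_n$ for some $l$. They have mass at most $4dx_n$ per leaf, and hence $O(\ell x_n)=o(1)$ in total expectation. For the remaining pairs, summing over dyadic shells around $y\in I$ gives

$$\int_I|x-y|^{-1/2}\,\mathbf 1\{|x-y|>x_n\}\,\nu_l(dx)\le C|I|^{1/2}.$$

This replaces the first estimate in Appendix A.

*The lower bound.* Suppose that $R_j^*\le c_0^2(2M)^{-2}$ for all $j$. Repeat Steps 1–3 of Appendix C, replacing $W_i(u)$ by $\mathbf 1_{\mathcal E}W_i(T(u))$, the displacement $U_i-u$ by $U_i-T(u)$, and $S_j$ by $\widetilde S_j$. Three points need checking.

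- The objects $\mathcal E$, $T$ and $\widetilde S_j$ depend only on $\mathbb U$, so the conditional identities in Eq. (14) apply as before.
- The map $T$ acts coordinatewise, so $Z_\tau$ still does not depend on $u_j$.
- We have $M\sup_u\|T(u)-u\|_\infty\to0$ and $\Pr(\mathcal E)\to1$. Replacing $\mathbf 1_{\mathcal E}\,\partial_jr_\lambda(T(u))$ by $\partial_jr_\lambda(u)$ in Step 1 therefore costs $o(M^{-1})$. Replacing $T_j(u)$ by $u_j$ in the phase in Step 2 costs $o(1)$.

We conclude that $A\le C$ for large $n$, with $C$ independent of $A$. Choosing a larger $A$ gives a contradiction. Hence $\max_jR_j^*\ge cN^{-2/5}$. ∎

## F Proof of Theorem 3

Let $K$ be smooth and supported in $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,p-q-1$. Take

$$\mu_j(dy)=(-1)^qh^{-q-1}K^{(q)}(y/h)\,dy,$$

where $h\to0$ may depend on $j$. Assumption 3 holds with $\rho_j(dy)=h^{-1}K(y/h)\,dy$. The measure $\mu_j$ has total variation $O(h^{-q})$, and $|S_jr-\partial_j^qr|\le Ch^{p-q}$ on $Q$.

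Fix $u\in Q$. For a leaf $L$, let $\bar\mu(L)=|\mu_j|\{y:u+y\boldsymbol\epsilon_j\in L\}$. Let $a_l(x)$ denote the $l$th side length of the leaf containing $x$. Since $\mu_j$ has density $O(h^{-q-1})$,

$$\sum_L\bar\mu(L)^2\le Ch^{-2q-2}\int_{-h}^ha_j(u+y\boldsymbol\epsilon_j)\,dy.\tag{20}$$

*Part (ii).* Let $m_l=\lfloor n^{\beta_l}\rfloor$ and $s=\prod_lm_l$. Grow $B=\lfloor n/s\rfloor$ trees on disjoint subsamples, using the blocks of Gessaman (1970). That is, cut along the first coordinate into $m_1$ cells with equal counts, cut each of these along the second coordinate into $m_2$ cells with equal counts, and so on. Place the cuts midway between consecutive values. Every leaf holds one point and no response is used, so Assumptions 1(a) and 2 hold.

Before stage $l$, the cell containing a fixed $x$ holds $m_lg$ points, where $g=m_{l+1}\cdots m_d$. Given the earlier coordinates, their $l$th coordinates are independent and uniform. If $a_l(x)>2y$, then one of $[x_l-y,x_l]$ and $[x_l,x_l+y]$ lies in $[0,1]$ and contains at most $g$ of them. For $y\ge2/m_l$, this has probability at most $2e^{-m_ly/8}$. Hence $\mathbb Ea_l(x)^2\le Cm_l^{-2}$.

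Given $\mathbb U$, the mean of a tree at $x$ is within $\sum_la_l(x)$ of $r(x)$. The errors in different leaves and different trees are independent. With $N_j=n^{1-\beta+\beta_j}\asymp Bm_j$, Eq. (20) gives

$$R_j\le C\Big\{h^{2(p-q)}+\frac{h^{-2q}}{\min_lm_l^2}+\frac{h^{-2q-1}}{N_j}\Big\}.$$

By hypothesis, $\min_lm_l^2\ge cN_j$, so the last term dominates the middle one. Take $h=N_j^{-1/(2p+1)}$.

*Part (i).* If $\beta\ge d/(d+1)$, apply part (ii) with $\beta_j=\beta/d$.

Otherwise, use one tree with $s=n$ whose leaves are $m^d$ equal cubes, where $m=\lfloor\ell^{1/d}\rfloor$. Assumption 1(b) holds. On each cube, let $\pi(u)$ be a basis of the polynomials of degree less than $p$, orthonormal for the uniform distribution on the cube. Let $\Sigma$ be the average of $\pi(U_i)\pi(U_i)^\top$ over the points in the cube.

Call a cube good if it holds at least $n/(2m^d)$ points and all eigenvalues of $\Sigma$ are at least $1/2$. Set $\gamma_i(u)=\pi(u)^\top\Sigma^{-1}\pi(U_i)$ on good cubes, which is the least squares fit, and $\gamma_i=0$ elsewhere. The multipliers are bounded, so Assumption 2 holds.

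By the Chernoff and Hoeffding inequalities, a cube is bad with probability at most $Ce^{-cn^{1-\beta}}$. The conditional bias of $\widehat r$ is at most one on bad cubes. It is $O(m^{-p})$ on good cubes, because the fit reproduces polynomials. A good cube $L$ contributes conditional variance at most $C\bar\mu(L)^2m^d/n$ to $\widehat D_j(u)$, independently across cubes. By Eq. (20),

$$R_j\le C\big\{h^{2(p-q)}+m^{-2p}h^{-2q}+h^{-2q-1}/N\big\}.$$

Take $h=N^{-1/(2p+1)}$. Since $\beta>d/(2p+d)$, we have $1/m\le Ch$, and the result follows. ∎

## G Proof of Theorem 4

Grow $B=\lfloor n/s\rfloor$ trees on disjoint subsamples. Each tree first cuts coordinates $1,\dots,d-1$ at the multiples of $h$, which creates $h^{1-d}$ columns. It then cuts each column along coordinate $d$, midway between consecutive subsample points in that column.

Since $\beta\ge d/(d+1)\ge(p+d-1)/(2p+d)$, we have

$$sh^{d-1}\ge ch^{-p}.\tag{21}$$

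For large $n$ there are at most $2s$ leaves, each with at most one point. Assumptions 1 and 2 therefore hold.

Let $a(x)$ be the height of the leaf containing $x$, which is one in an empty column. The Chernoff argument of Appendix F gives $\Pr\{a(x)>2y\}\le2e^{-sh^{d-1}y/8}$ whenever $sh^{d-1}y\ge2$. Hence

$$\mathbb Ea(x)^2\le C(sh^{d-1})^{-2}.\tag{22}$$

Let $\bar r(x)$ be the average of $r(\cdot,x_d)$ over the base of the column containing $x$. Condition on the column and the last coordinate of every observation. This determines the trees and the values $\bar r(U_i)$. The variables $\zeta_i=Y_i-\bar r(U_i)$ are then independent and centered, with variance at most $\sigma^2+1$. Each tree predicts

$$\bar r(x)+O(a(x))+\zeta_{i(x)},$$

where $i(x)$ is the point in the leaf of $x$. The last term is absent in an empty column. We apply Eq. (10) to the three terms, for $v=\boldsymbol\epsilon_d+k\boldsymbol\epsilon_j$ with $j<d$ and $0\le k\le q$.

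*Signal.* A shift by $hv$ maps the base of a column exactly onto the base of a column. The $q$th difference of $\bar r$ with step $hv$ is therefore an average of $q$th differences of $r$ at points within $O(h)$ of $u$. Since $p=q+1$, this term contributes $(v\cdot\nabla)^qr(u)+O(h)$.

*Leaf height.* By Minkowski's inequality and Eqs. (21) and (22), the second term has root mean square at most $Ch^{-q}h^p=Ch$.

*Noise.* Eq. (10) integrates the forest along the segment $u+tv$, $0\le t\le(q+1)h$, against a density of size $O(h^{-q-1})$. Because $v_d=1$, the set of $t$ for which the segment lies in a given leaf has length at most the height of that leaf. As in Eq. (20), the third term has mean square at most

$$\frac CB\,h^{-2q-2}\int_0^{(q+1)h}\mathbb Ea(u+tv)\,dt\le\frac{C}{nh^{2q+d}}\le Ch^2.$$

Thus $\mathbb E\{\widehat D^{\,v}(u)-(v\cdot\nabla)^qr(u)\}^2\le Ch^2$, uniformly over $u\in Q$ and $r\in\mathcal H$. This covers $\widetilde D_d$.

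For $j<d$, the operator $(\partial_d+k\partial_j)^q$ is a polynomial of degree $q$ in $k$ with leading coefficient $\partial_j^q$. Its $q$th difference in $k$ is $q!\,\partial_j^q$. Hence $\widetilde D_j$ estimates $\partial_j^qr$ with mean squared error at most $Ch^2\le Cn^{-2/(2p+d)}$. ∎
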